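# Learning and Utility Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when learning from payoffs makes an individual behave as a utility maximizer, and what her utility function can then be. No preferences are assumed. We consider slow, smooth learning processes that ignore how actions are labelled or grouped, respond positively to money, and have a finite dimensional memory with one stable steady state for each lottery. Long run choices are free of cycles if and only if this steady state satisfies the first order conditions of an optimization problem of one of two kinds. The representation holds locally on a dense set of lotteries, and on all full support lotteries under a constant rank condition. Without memory, it is expected utility. With one aspiration level, to which risk attitudes always respond, and under the rank condition, it is a Chew–Dekel utility, a maximum of expected utilities, or a minimum of expected utilities. Every process with cycles is a money pump, and some of these processes are monotonically risk averse. No process in the class generates rank dependent utility with a smooth nonlinear weighting function.

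## 1 Introduction

Utility maximization is often defended on the ground that people who do not calculate will learn to act as if they did. For choice under risk, Oyarzun and Sarin (2013) made this argument precise. Their agent has no beliefs and sees only the money paid by the action she takes. For any continuous Bernoulli utility function, they construct a learning process whose slow versions find, with high probability, the actions that maximize its expectation. The utility function, however, is an input to this construction. If one starts from a learning process instead, two questions arise. Do its long run choices maximize anything? If they do, must it be expected utility?

We answer both questions for a large class of processes. The agent's state consists of her choice probabilities and a *memory* of $k$ numbers, such as aspiration levels or running averages of payoffs. We require that learning not depend on how actions are labelled or grouped. This implies that the chosen action is reinforced by an amount $u(x,r)$, which depends on the payoff $x$ and the memory $r$. We assume that the process is smooth, that reinforcement increases with money, and that the memory has a unique, stable steady state $R(M)$ when payoffs are drawn from a lottery $M$. The reinforcement rule and the memory rule are otherwise arbitrary and unrelated.

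One lottery *displaces* another if slow learning selects it whenever the two are offered together. The first part of the analysis shows that there are only two possibilities (Proposition 1). Either sequences of displacements reveal a smooth utility function, or some such sequence takes the agent from a lottery to one that is first order stochastically dominated by it. A symmetry condition on the primitives determines which case obtains. If this condition fails at every full support lottery, the agent can be led from nearly the highest sure payoff to nearly the lowest (Proposition 2). This happens for slow versions of the Roth–Erev model with forgetting, although that model is first order monotone and monotonically risk averse at every state.

The second part contains the main result (Proposition 3). Long run choices are acyclic if and only if the memory behaves as if it were chosen optimally. After a rescaling $U$ of the reinforcement, $R(M)$ must satisfy the first order conditions of one of the problems

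$$\text{optimize}_r\ \int U(x,r)\,dM(x),\qquad\text{or}\qquad \text{maximize}_r\ g(r)\ \text{ subject to }\int U(x,r)\,dM(x)\ge 0 .$$

The utility of $M$ is the value of the objective at $R(M)$. This holds on every convex open set of full support lotteries on which two ranks are constant. Such sets cover a dense set of lotteries, and the representation is global when the ranks are constant throughout. Thus, although nothing is optimized in the learning process, consistency of choice ties the formation of reference points to the evaluation of payoffs.

With $k=0$ the utility is expected utility. With $k=1$, acyclicity is equivalent to the linear dependence of four explicit functions of the payoff. If the ranks are constant and risk attitudes always respond to the aspiration level, three theories remain (Proposition 4): betweenness (Dekel, 1986; Chew, 1989), a maximum of expected utilities (Ben-Tal and Teboulle, 2007; Sarver, 2018), and a minimum of expected utilities (Maccheroni, 2002). No finite $k$ yields rank dependent utility with a smooth nonlinear weighting function (Proposition 5). Our last result extends the necessary conditions to smooth two-action processes with any finite dimensional state, provided that steady states are unique and nondegenerate, treat identical actions equally, and respond positively to money (Proposition 6).

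Earlier work derives risk attitudes from particular learning models. March (1996) simulates several of them. DellaVigna and LiCalzi (2001) obtain risk neutral choices from an adaptive aspiration level in a symmetric world. Beggs (2015) shows that certain models of reinforcement learning with reference points lead to recursive preferences. Perepelitsa (2019) finds intransitive choices in a model with short memory. We instead characterize all the consistent processes in a nonparametric class. Sadowski and Sarver (2024) obtain non-expected utility from evolutionarily optimal adaptation. Here the optimality of adaptation is a conclusion.

Proposition 1 adapts the classical connection between cycles and integrability (Ville, 1951; Hurwicz and Richter, 1979). Munro and Sugden (2003) impose a related condition on reference dependent consumers. The classical theory places no restriction on the form of utility. The restrictions in Proposition 3 arise because a steady state of learning solves finitely many equations that are linear in probabilities.

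Finally, three ideas come from other fields. Lemma 1 is the combining of classes argument of Bush, Mosteller and Thompson (1954). Lemma 2(b) is a stochastic counterpart of the principle in evolutionary ecology that invasion implies substitution (Geritz, 2005); that literature also asks when selection optimizes (Metz, Mylius and Diekmann, 2008). Statistics defined by linear equations, and their relation to expected scores, are studied in the theory of elicitation (Osband, 1985; Frongillo and Kash, 2021). The proof of Proposition 5 is close to the dimension arguments used there.

## 2 Framework

Payoffs are amounts of money in $X=[x_{\min},x_{\max}]$. Let $\mathcal P$ be the set of lotteries (Borel probability measures) on $X$, and $\mathcal P^\circ$ the subset with full support. Let $\mathcal D$ be the space of finite signed measures of total mass zero. We use the total variation norm and write $\langle f,D\rangle=\int f\,dD$. The sure payoff $x$ is denoted by $\delta_x$, and the two extreme sure payoffs by $\delta_{\min}$ and $\delta_{\max}$.

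An *environment* assigns a lottery $F_a$ to each action in a finite set $A$. The agent's state is $s=(p,r)\in\Delta(A)\times Z$, where $Z\subset\mathbb R^k$ is compact and convex and $k\ge0$. She draws an action $a$ from $p$, receives a payoff $x$ drawn from $F_a$, and moves to the state $\pi^A(s,a,x)$. A *learning process* specifies $\pi^A$ for every finite $A$. For a map $\sigma$ from $A$ onto $A'$, let $\sigma p$ be the distribution on $A'$ induced by $p$.

**Definition 1** *A learning process is* label free *if, for every such $\sigma$, $\pi^A((p,r),a,x)=(p',r')$ implies $\pi^{A'}((\sigma p,r),\sigma(a),x)=(\sigma p',r')$.*

For instance, it should not matter whether the analyst records travel by red bus and by blue bus as one action or two.

**Lemma 1** *A process is label free if and only if there are functions $u$ and $w$, with $u(x,r)\in[0,1]$ and $r+w(x,r)\in Z$, such that*

$$p'=p+u(x,r)(e_a-p),\qquad r'=r+w(x,r),\tag{1}$$

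*where $e_a$ puts probability one on the chosen action.*

**Proof.** Sufficiency is immediate. For necessity, merging all actions shows that $r'$ depends only on $(x,r)$. Fix $(x,r)$. In a two-action problem, let $f(z)$ be the new probability of the unchosen action when its old probability is $z$. Merging shows that, in any problem, a nonempty set of unchosen actions with probability $z$ receives probability $f(z)$. Problems with three actions then give $f(z+z')=f(z)+f(z')$ for $z+z'\le1$. Since $0\le f\le 1$, we have $f(z)=(1-u)z$ for some $u\in[0,1]$. ■

We write $u_r=u(\cdot,r)$ and $w_r=w(\cdot,r)$, and use $\partial$ for derivatives with respect to $r$.

**Definition 2** *A label free process is* adaptive *if the following conditions hold.*

*(A1) $u$ and $w$ are infinitely differentiable in $r$ on a neighborhood of $Z$. They and their derivatives in $r$ are continuous in $(x,r)$.*

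*(A2) $u_r$ is strictly increasing for every $r\in Z$.*

*(A3) For every $M\in\mathcal P$, the equation $\dot r=\langle w_r,M\rangle$ has a rest point $R(M)\in Z$ that attracts all solutions starting in $Z$. The eigenvalues of $J(M)=\langle\partial w_{R(M)},M\rangle$ have negative real parts.*

All processes are adaptive, except in Subsection 4.4. By Propositions 1 and 2 of Oyarzun and Sarin (2013), an adaptive process is impartial and first order monotone, and it is monotonically risk averse wherever $u_r$ is concave.

The *slow version* with speed $\theta\in(0,1)$ replaces $(u,w)$ in (1) by $(\theta u,\theta w)$. Both behavior and memory are slowed. With $M_p=\sum_ap_aF_a$, the *mean dynamic* is

$$\dot p_a=p_a\langle u_r,F_a-M_p\rangle,\qquad \dot r=\langle w_r,M_p\rangle.\tag{2}$$

Let $s_t$ be the state in period $t$, and $s(\tau)$ the solution of (2) with the same initial state. For all $T,\varepsilon>0$,

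$$\Pr\Big\{\max_{t\le T/\theta}|s_t-s(\theta t)|>\varepsilon\Big\}\to0\quad\text{as }\theta\to0,\text{ uniformly in }s_0.\tag{3}$$

This standard approximation (Norman, 1972; Benaïm and Weibull, 2003) follows from the inequalities of Doob and Gronwall, because the drift is Lipschitz and the accumulated noise has variance $O(\theta)$.

With two actions, we let $p$ denote the probability of the first.

**Definition 3** *The lottery $F$* displaces *$G$ if the following holds in the environment $(F_1,F_2)=(F,G)$. For every initial state with $p_0>0$ and every $\varepsilon>0$, there is $T$ such that, for all small enough $\theta$,*

$$\Pr\{p_t\to1,\text{ and }p_t>1-\varepsilon\text{ for all }t\ge T/\theta\}>1-\varepsilon .$$

*The lottery $G$* leads to *$F$ if there is a sequence $G=G_0,\dots,G_m=F$, with $m\geq1$, in which each lottery displaces its predecessor. The process is* acyclic *if no lottery leads to itself.*

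Displacement is the convergence criterion of Oyarzun and Sarin, with the added requirement that learning take a number of periods of order $1/\theta$.

Since $R(M)$ is the only zero of $\langle w_r,M\rangle$ in the compact set $Z$, the map $R$ is continuous and its level sets are convex. By the implicit function theorem it extends smoothly to nearby signed measures of mass one, with

$$dR_M(D)=-J(M)^{-1}\langle w_{R(M)},D\rangle,\qquad D\in\mathcal D.\tag{4}$$

Smoothness of functions of lotteries is always meant in this sense. Derivatives at $M$ do not depend on the extension, because the directions $N-M$, $N\in\mathcal P$, span $\mathcal D$.

## 3 The Long Run

Let $\hat u_r$ be the positive affine transformation of $u_r$ that equals $0$ at $x_{\min}$ and $1$ at $x_{\max}$. Define

$$\omega_M(D)=\langle\hat u_{R(M)},D\rangle .$$

This is the gain in normalized reinforcement from the change $D$, for an agent accustomed to $M$. The next lemma, proved in the Appendix, connects it with the stochastic process.

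**Lemma 2** *(a) If $F$ displaces $G$, then $\omega_M(F-G)>0$ for all $M=pF+(1-p)G$ with $0<p<1$.*

*(b) For every $M\in\mathcal P$ and $c>0$ there is $\delta>0$ such that $F$ displaces $G$ whenever $F\neq G$ are within $\delta$ of $M$ and $\omega_M(F-G)\ge c\|F-G\|$.*

We now construct a candidate utility function. Let $D^*=\delta_{\max}-\delta_{\min}$ and $B_y=\delta_{\min}+yD^*$ for $y\in[0,1]$. Note that $\omega_M(D^*)=1$. Starting from $M$, we gradually replace its mass by the two extreme payoffs, in proportions that yield neither a gain nor a loss in reinforcement. Formally, for $\tau\in[0,1]$, let

$$N(\tau)=(1-\tau)M+\tau\delta_{\min}+y(\tau)D^*,\qquad y'(\tau)=\langle\hat u_{R(N(\tau))},M\rangle,\qquad y(0)=0.\tag{5}$$

Because $0\le y'\le1$, the path stays in $\mathcal P$. It satisfies $\omega_N(N')=0$ and ends at $B_{y(1)}$. Define

$$V(M)=y(1).$$

The function $V$ is smooth, since solutions of (5) depend smoothly on $M$, and $V(B_y)=y$.

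Call a piecewise continuously differentiable path $N$ in $\mathcal P$ *improving* if $\omega_N(N')>0$ on each of its closed pieces.

**Lemma 3** *The start of an improving path leads to its end. If $V(F)>V(G)$, there is an improving path from $G$ to $F$.*

**Proof.** Fix a point $\tau_0$ in one piece of the path. For $\tau<\tau'$ in that piece and close to $\tau_0$, the quotient $(N(\tau')-N(\tau))/(\tau'-\tau)$ is close to $N'(\tau_0)$. By Lemma 2(b), $N(\tau')$ displaces $N(\tau)$. The first claim follows by compactness.

If $V(F)>V(G)$, then $G\ne\delta_{\max}$ and $F\ne\delta_{\min}$. Take $M=G$ in (5), but set $y'=(1-\varepsilon)\langle\hat u_{R(N)},G\rangle+\varepsilon$. Then $\omega_N(N')=\varepsilon(1-\langle\hat u_{R(N)},G\rangle)>0$, so we obtain an improving path from $G$ to some $B_{y_1}$. Next take $M=F$ and set $y'=(1-\varepsilon)\langle\hat u_{R(N)},F\rangle$. Run backwards, this is an improving path from some $B_{y_2}$ to $F$. As $\varepsilon\to0$, $y_1\to V(G)$ and $y_2\to V(F)$. For small $\varepsilon$, therefore, the segment from $B_{y_1}$ to $B_{y_2}$ is improving as well. ■

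Lemma 3 holds for every adaptive process. The question is whether the agent can also be led in the opposite direction. Let $K_M=\{D\in\mathcal D:\omega_M(D)=0\}$.

**Proposition 1** *For an adaptive process, the following are equivalent.*

*(i) The process is acyclic.*

*(ii) No lottery leads to a lottery that it strictly first order stochastically dominates.*

*(iii) For every $M\in\mathcal P$, $dV_M$ is a positive multiple of $\omega_M$.*

*(iv) For every $M\in\mathcal P$, with $r=R(M)$, the bilinear form*

$$Q_M(D,D')=\langle\partial u_r,D'\rangle\cdot J(M)^{-1}\langle w_r,D\rangle$$

*is symmetric on $K_M$.*

*When these conditions hold, $G$ leads to $F$ if and only if $V(F)>V(G)$.*

Condition (iii) says that $u_{R(M)}$ is a local utility function of $V$ in the sense of Machina (1982). The proof uses the exterior derivative

$$d\omega_M(D,D')=\langle\partial\hat u_r,D'\rangle\cdot dR_M(D)-\langle\partial\hat u_r,D\rangle\cdot dR_M(D').$$

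On $K_M$, the functional $\langle\partial\hat u_r,\cdot\rangle$ is a positive multiple of $\langle\partial u_r,\cdot\rangle$. Hence, by (4), the symmetry in (iv) holds at $M$ if and only if $d\omega_M$ vanishes on $K_M\times K_M$. The set of such $M$ is closed, because the projection $D\mapsto D-\omega_M(D)D^*$ onto $K_M$ is continuous in $M$.

**Lemma 4** *For every $M$, $dV_M(D^*)>0$. Furthermore, (iv) implies (iii).*

**Proof.** Fix $D\in\mathcal D$, and let $N(\tau,\varepsilon)$ be the path (5) for $M+\varepsilon D$. Put $\xi(\tau)=\partial N(\tau,0)/\partial\varepsilon$ and $m(\tau)=\omega_{N(\tau,0)}(\xi(\tau))$. Then $m(0)=\omega_M(D)$ and $m(1)=dV_M(D)$. Differentiating the identity $\omega_N(N')=0$ in $\varepsilon$, and subtracting the result from the expression for $m'$, gives

$$m'=d\omega_N(N',\xi)=m\,d\omega_N(N',D^*)+d\omega_N(N',\xi-mD^*).$$

If $D=D^*$, then $\xi$ is a multiple of $D^*$, so $\xi=mD^*$ and the last term is zero. Under (iv) that term is zero for every $D$, since both of its arguments belong to $K_N$. In either case,

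$$dV_M(D)=\omega_M(D)\exp\int_0^1d\omega_N(N',D^*)\,d\tau .\qquad ■$$

**Proof of Proposition 1.** Suppose that $G$ leads to $F$ and $V(F)<V(G)$. By Lemma 3, $F$ leads to $G$, so (i) fails. Choose $V(F)<y'<y<V(G)$. By the same lemma, $B_y$ leads through $G$ and $F$ to $B_{y'}$, so (ii) fails. Thus each of (i) and (ii) implies that $V$ does not decrease along improving paths.

We show that this property implies (iii). Let $M\ne\delta_{\min},\delta_{\max}$, and consider the affine functions $f(N)=\omega_M(N-M)$ and $g(N)=dV_M(N-M)$ on $\mathcal P$. Applying the property to short segments from or to $M$, we see that $f>0$ implies $g\ge0$, and $f<0$ implies $g\le0$. We also have $f(\delta_{\min})<0<f(\delta_{\max})$. Mixing with small amounts of these two lotteries shows that $f=0$ implies $g=0$. Any two lotteries at which $f$ has opposite signs have a mixture at which $f=0$, and so they have the same ratio $g/f$. Hence $dV_M$ is a multiple of $\omega_M$. The multiple is $dV_M(D^*)$, which is positive by Lemma 4. The identity $dV_M=dV_M(D^*)\omega_M$ extends to $\delta_{\min}$ and $\delta_{\max}$ by continuity.

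Now assume (iii). By Lemma 2(a), every displacement strictly raises $V$. This gives (i) and, together with Lemma 3, the final assertion. By (A2), $V$ is strictly increasing in first order stochastic dominance, which gives (ii). Writing $dV=\lambda\omega$, we have $0=d\lambda\wedge\omega+\lambda\,d\omega$, which gives (iv). Lemma 4 completes the proof. ■

When symmetry fails throughout, the money pump is as strong as it can be. The proof is in the Appendix.

**Proposition 2** *Suppose that the process is adaptive and that the symmetry in (iv) fails at every $M\in\mathcal P^\circ$. Then every $G\ne\delta_{\max}$ leads to every $F\ne\delta_{\min}$.*

**Remark 1** For an acyclic process, $V$ also governs problems with more than two actions. Suppose that a solution of (2) starts with all probabilities positive and converges to $(p,r)$. Then $r=R(M_p)$. Also $\omega_{M_p}(F_a-M_p)\le0$ for all $a$, since otherwise $p_a$ would eventually grow exponentially. By (iii), these are the first order conditions for maximizing $V(M_p)$ over $\Delta(A)$.

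**Remark 2** Lemma 2 gives a converse to the link between short run and long run risk aversion. No lottery is displaced by one of its mean preserving spreads if and only if $u_r$ is concave for all $r\in R(\mathcal P)$. Sufficiency follows from part (a). For necessity, suppose that $u_{R(M)}$ is not concave. Then some spread $N$ of a sure payoff $\delta_x$ has $\omega_M(N-\delta_x)>0$. By part (b), $(1-\varepsilon)M+\varepsilon N$ displaces $(1-\varepsilon)M+\varepsilon\delta_x$ for small $\varepsilon$.

## 4 The Form of Utility

Subsection 4.1 characterizes the acyclic processes and their utility functions. Subsection 4.2 specializes the result to one aspiration level, and Subsection 4.3 considers probability weighting. Subsection 4.4 drops the assumption that learning is label free.

### 4.1 Optimizing memory

**Definition 4** *A* regular region *is a nonempty, convex, relatively open set $O\subset\mathcal P^\circ$ such that the dimensions of the function spaces $\operatorname{span}(w_r)$ and $\operatorname{span}(1,w_r,u_r)$ are both constant over $r\in R(O)$. The process is* regular *if $\mathcal P^\circ$ is a regular region.*

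Here $\operatorname{span}(w_r)$ is the span of the $k$ components of $w_r$. For every adaptive process, the union of the regular regions is dense in $\mathcal P$. Indeed, both dimensions are bounded and lower semicontinuous. In any nonempty relatively open subset of $\mathcal P^\circ$, they are therefore constant near a point at which their sum is largest. Lemma 5 below shows that $R(O)$ is a manifold.

A *rescaling* of the reinforcement is a function $U(x,r)=\ell(r)u(x,r)+\kappa(r)$, where $\ell>0$ and $\kappa$ are smooth on $R(O)$.

**Definition 5** *The memory is* optimizing *on a regular region $O$ if, for some rescaling $U$, one of the following holds.*

*(I) For every $M\in O$, $R(M)$ is a critical point of $r\mapsto\langle U_r,M\rangle$ on $R(O)$. In this case let $W(M)=\langle U_{R(M)},M\rangle$.*

*(II) There is a smooth function $g$ on $R(O)$ such that, for every $M\in O$, $\langle U_{R(M)},M\rangle=0$ and $R(M)$ is a critical point of $r\mapsto g(r)+\lambda\langle U_r,M\rangle$ for some $\lambda=\lambda(M)>0$. In this case let $W(M)=g(R(M))$.*

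These are the first order conditions of the two problems in the Introduction, and $W$ is the corresponding value.

**Proposition 3** *An adaptive process is acyclic if and only if its memory is optimizing on every regular region. On each such region, $dW$ is then a positive multiple of $dV$. If the process is also regular, then for all $F,G\in\mathcal P^\circ$, $G$ leads to $F$ if and only if $W(F)>W(G)$.*

The proof uses two lemmas. The first removes redundant memory variables and is proved in the Appendix.

**Lemma 5** *Let $O$ be a regular region and $j=\dim\operatorname{span}(w_r)$.*

*(a) $R(O)$ is a $j$-dimensional submanifold of $\mathbb R^k$, and $R$ has smooth local right inverses with values in $O$.*

*(b) Use local coordinates on $R(O)$, and replace $w$ by $j$ of its components that span the others. Then the resulting $j\times j$ matrix $J(M)$ is nonsingular and (4) continues to hold.*

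*(c) Every closed one-form on $R(O)$ is exact.*

**Lemma 6** *Let $W$ be smooth on a relatively open set $O\subset\mathcal P^\circ$, with $dW$ a positive multiple of $\omega$. Then the symmetry in (iv) holds on $O$. If $O=\mathcal P^\circ$, the process is acyclic, and $W$ and $V$ order $\mathcal P^\circ$ in the same way.*

**Proof.** The first claim follows from $0=d(\lambda\omega)$, as before. If $O=\mathcal P^\circ$, symmetry extends to the closure $\mathcal P$, so the process is acyclic.

Let $F,G\in\mathcal P^\circ$ satisfy $V(F)>V(G)$, and let $N$ be an improving path from $G$ to $F$, parametrized on $[0,1]$. For small $\varepsilon>0$, the path $N(\tau)+\varepsilon\tau(1-\tau)(G-N(\tau))$ is improving and lies in $\mathcal P^\circ$. Thus $W(F)>W(G)$. If $V(F)=V(G)$, mixing either lottery with a little $\delta_{\max}$ breaks the tie in its favor, and continuity gives $W(F)=W(G)$. ■

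**Proof of Proposition 3.** *Sufficiency.*

Under (I), the envelope formula gives $dW_M(D)=\langle U_r,D\rangle$ at $r=R(M)$. Under (II), differentiating the constraint gives

$$\langle U_r,D\rangle+\langle\partial U_r,M\rangle\cdot dR_M(D)=0,\tag{6}$$

so $dW_M(D)=\partial g(r)\cdot dR_M(D)=\lambda\langle U_r,D\rangle$. In both cases $dW$ is a positive multiple of $\omega$. By Lemma 6, symmetry holds on every regular region. It therefore holds on a dense subset of $\mathcal P$, and hence everywhere. Acyclicity and the assertions about $W$ follow from Proposition 1 and Lemma 6.

*Necessity.*

Fix a regular region $O$ and work in the local coordinates of Lemma 5(b). Since (4) holds in these coordinates, so does (iv). The functions $1,w_{r,1},\dots,w_{r,j}$ are linearly independent, because the last $j$ are independent and have mean zero under a lottery. By regularity, one of the following two cases holds throughout $R(O)$.

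*Case 1: $u_r\notin\operatorname{span}(1,w_r)$.* Let $M\in O$ and $r=R(M)$. By linear independence, $D\mapsto\langle w_r,D\rangle$ maps $K_M$ onto $\mathbb R^j$. Suppose that $D'\in K_M$ and $\langle w_r,D'\rangle=0$. Then $Q_M(D,D')=Q_M(D',D)=0$ for every $D\in K_M$, and so $\langle\partial u_r,D'\rangle=0$. Thus every signed measure that annihilates $1$, $u_r$ and $w_r$ also annihilates $\partial u_r$. It follows that

$$\partial_iu_r=C_i(r)\cdot w_r+a_i(r)u_r+c_i(r),\qquad i=1,\dots,j,\tag{7}$$

with unique, and hence smooth, coefficients. The $a_i$ and $c_i$ define one-forms $a$ and $c$ on all of $R(O)$, since (7) determines them modulo $\operatorname{span}(w_r)$ in any coordinates.

Let $C$ be the matrix with rows $C_i$. On $K_M$ we have

$$Q_M(D,D')=\langle w_r,D'\rangle\cdot C^\top J(M)^{-1}\langle w_r,D\rangle .$$

Therefore $C^\top J(M)^{-1}$ is symmetric. Multiplying by $J(M)^\top$ on the left and by $J(M)$ on the right shows that $CJ(M)$ is symmetric.

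Now differentiate (7) with respect to $r_l$ and integrate against $M$. Writing $y=\langle u_r,M\rangle$, and using $\langle w_r,M\rangle=0$ and (7) again, we obtain

$$\langle\partial_l\partial_iu_r,M\rangle=(CJ(M))_{il}+(\partial_la_i)y+a_i(a_ly+c_l)+\partial_lc_i .$$

Subtracting the same equation with $i$ and $l$ interchanged gives

$$(\partial_la_i-\partial_ia_l)\,y+(\partial_lc_i-a_lc_i)-(\partial_ic_l-a_ic_l)=0.\tag{8}$$

This holds for every $M\in O$ with $R(M)=r$, and only $y$ depends on which such $M$ is used. Moreover, $y$ takes more than one value. To see this, let $\varphi$ be the residual from projecting $u_r$ on $\operatorname{span}(1,w_r)$ in $L^2(M)$. It is continuous, and it is nonzero because $M$ has full support. For small $\varepsilon$, the lottery $(1+\varepsilon\varphi)M$ belongs to $O$, has the same steady state $r$, and changes $y$ by $\varepsilon\langle\varphi^2,M\rangle$.

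Both the coefficient of $y$ and the constant term in (8) must therefore vanish. The first fact says that $a$ is closed. By Lemma 5(c), there is $\ell>0$ with $d\ell=-\ell a$. The second fact then says that $\ell c$ is closed, so there is $\kappa$ with $d\kappa=-\ell c$. For $U=\ell u+\kappa$, equation (7) becomes

$$\partial_iU_r=\ell(r)\,C_i(r)\cdot w_r.\tag{9}$$

At $r=R(M)$ the right side has mean zero under $M$. This proves (I).

*Case 2: $u_r\in\operatorname{span}(1,w_r)$.* There is a smooth $\kappa$ such that $U_r=u_r+\kappa(r)\in\operatorname{span}(w_r)$. Hence $\langle U_{R(M)},M\rangle=0$ on $O$, and (6) holds. If $R(M)=R(M')$, then $R$ is constant on the segment between these lotteries, and $\omega(M'-M)=0$ along it. By (iii), $V(M)=V(M')$. Thus $V=g\circ R$ on $O$, and $g$ is smooth by Lemma 5(a). By (iii) again, there is $\lambda>0$ such that $\partial g(r)\cdot dR_M(D)=\lambda\langle U_r,D\rangle$ for all $D$. Combining this with (6),

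$$\big(\partial g(r)+\lambda\langle\partial U_r,M\rangle\big)\cdot dR_M(D)=0\quad\text{for all }D\in\mathcal D .$$

Since $dR_M$ is onto $\mathbb R^j$, this proves (II). ■

The two cases have a simple meaning. In the second, the steady state of the memory determines the agent's average reinforcement. In the first, it does not.

### 4.2 One aspiration level

Let $k=1$ and $I=R(\mathcal P^\circ)$. If $\hat u_r$ does not depend on $r$, then (5) shows that $V$ is an expected utility. We call the process *responsive* if, for every $r\in I$, the function $\partial\hat u_r$ is not identically zero.

**Proposition 4** *Consider an adaptive process with $k=1$.*

*(a) It is acyclic if and only if, for every $r\in I$, the functions $1$, $u_r$, $\partial u_r$ and $w_r$ are linearly dependent on $X$.*

*(b) If it is acyclic, regular and responsive, then $V$ orders $\mathcal P^\circ$ in the same way as one of*

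$$\max_{r\in I}\int U(x,r)\,dM(x),\qquad\min_{r\in I}\int U(x,r)\,dM(x),\qquad\pm R(M),$$

*where $U$ is a rescaling of $u$. The last is a Chew–Dekel utility, as $R(M)$ is the unique solution of $\int w(x,r)\,dM(x)=0$.*

**Proof.** (a) The form $Q_M$ is a nonzero multiple of the product of two linear functionals. It is symmetric on $K_M$ if and only if these functionals are linearly dependent there. This holds if and only if some nontrivial combination of $\partial u_r$ and $w_r$ belongs to $\operatorname{span}(1,u_r)$. Symmetry on $\mathcal P^\circ$ extends to $\mathcal P$, so Proposition 1 applies.

(b) If $j=0$, then $I$ is a point and $V$ is an expected utility, which has the first form. Otherwise $I$ is an open interval. In Case 2, $V=g\circ R$, and $g'$ never vanishes because $dV\neq0$. This gives the third form.

In Case 1, (9) reads $\partial U_r=\beta(r)w_r$ with $\beta$ continuous. If $\beta(r)=0$, then $\partial\hat u_r\in\operatorname{span}(1,\hat u_r)$. Since $\partial\hat u_r$ vanishes at both ends of $X$, it would be identically zero. Responsiveness therefore implies that $\beta$ has a constant sign. By (A3), $\langle w_r,M\rangle$ has the sign of $R(M)-r$. Hence $R(M)$ maximizes $\langle U_r,M\rangle$ over $I$ if $\beta>0$, and minimizes it if $\beta<0$. ■

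### 4.3 Probability weighting

A rank dependent utility (Quiggin, 1982) can be written, up to a constant, as

$$V^{RD}(M)=\int h\big(M((x,x_{\max}])\big)\,d\phi(x),$$

where $h:[0,1]\to[0,1]$ and $\phi:X\to\mathbb R$ are continuous and strictly increasing.

**Proposition 5** *Suppose that $h$ is twice continuously differentiable on $(0,1)$ and is not affine. There is no adaptive process, for any finite $k$, all of whose displacements strictly raise $V^{RD}$.*

**Proof.** Such a process would be acyclic. By Lemma 3, $V(F)>V(G)$ would imply $V^{RD}(F)>V^{RD}(G)$. Breaking ties as in Lemma 6, $V^{RD}$ would be constant on each level set of $V$ in $\mathcal P^\circ$.

Let $M$ be uniform and $r=R(M)$. Choose a closed interval in the interior of $X$ on which $h''(M((x,x_{\max}]))$ has one strict sign. There is a nonzero $D\in\mathcal D$, with a continuous density supported on this interval, that satisfies the finitely many equations $\langle w_r,D\rangle=0$ and $\langle u_r,D\rangle=0$. For small $\varepsilon$ we have $R(M+\varepsilon D)=r$, so $V(M+\varepsilon D)$ is constant by (iii). But the second derivative of $V^{RD}(M+\varepsilon D)$ at zero is

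$$\int h''\big(M((x,x_{\max}])\big)\,D((x,x_{\max}])^2\,d\phi(x)\ne0 .\qquad■$$

### 4.4 Other learning processes

Many models keep separate statistics for each action and never abandon any action. Examples are the weighted return model of March (1996) and its logit variants. They need not be label free, but our necessary conditions still apply.

Let $A=\{1,2\}$, and let the state space $S\subset\mathbb R^d$ be compact and convex. Let $\alpha_a(s)$ be the probability of action $a$ and $\pi(s,a,x)$ the next state. Assume that both are smooth in $s$ in the sense of (A1). With $H_a(x,s)=\alpha_a(s)(\pi(s,a,x)-s)$, the mean dynamic in the environment $(F,G)$ is

$$\dot s=\langle H_1(\cdot,s),F\rangle+\langle H_2(\cdot,s),G\rangle .$$

Suppose that, in every environment, it has exactly one rest point and that the Jacobian there is nonsingular. Let $\rho(F,G)$ be the probability of action 1 at this point. We assume that $\rho(M,M)=1/2$ for all $M$. We also assume that the derivative of $\rho$ in its first argument at $(M,M)$ is positive in each direction $\delta_{x'}-\delta_x$ with $x'>x$.

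For $r=(s,b)\in S\times\mathbb R^d$, put $H=H_1+H_2$ and

$$u(x,r)=b\cdot H_1(x,s),\qquad w(x,r)=\big(H(x,s),\ \partial_sH(x,s)^\top b+\partial_s\alpha_1(s)\big).\tag{10}$$

**Proposition 6** *Under these assumptions, say that $F$ displaces $G$ when $\rho(F,G)>1/2$. Let $R(M)$ be the zero of $\langle w_r,M\rangle$, and define $V$ from (10) as before. If displacement is acyclic, then it never lowers $V$, conditions (iii) and (iv) hold, and $R$ is optimizing on every regular region. The conclusion of Proposition 5 also holds for these processes.*

**Proof.** The first block of $\langle w_r,M\rangle=0$ determines $s$ as the rest point for the environment $(M,M)$. The second block then determines $b$. The Jacobian of this system is block triangular with nonsingular diagonal blocks, so $R$ is smooth and satisfies (4). By the implicit function theorem, the derivative of $\rho$ in its first argument at $(M,M)$ is

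$$D\mapsto-\partial_s\alpha_1\cdot\langle\partial_sH,M\rangle^{-1}\langle H_1,D\rangle=\langle u_{R(M)},D\rangle .$$

In particular, $u_{R(M)}$ is strictly increasing. Since $\rho$ is continuously differentiable and $\rho(G,G)=1/2$,

$$\rho(F,G)-\tfrac12=\langle u_{R(M)},F-G\rangle+o(\|F-G\|)\quad\text{as }F,G\to M .$$

Thus Lemma 2(b) holds. The earlier proofs of the stated conclusions use only Lemma 2(b), smoothness, the monotonicity of $u_{R(M)}$, and the fact that $R(M)$ is the unique and nondegenerate zero of $\langle w_r,M\rangle$. They therefore apply without change. ■

## 5 Examples

**Example 1** *[No memory] Let $k=0$.*

The process is acyclic and $V(M)=\langle\hat u,M\rangle$. This covers the model of Cross (1973), March's (1996) fractional adjustment model over gains, and the generalized Cross model of Oyarzun and Sarin (2013) with a strictly increasing $u$.

**Example 2** *[Roth and Erev, 1995, with forgetting] Let $x_{\min}>0$ and $\gamma\in(0,1)$. Actions are chosen in proportion to their attractions. In each period all attractions are multiplied by $1-\gamma$, and the payoff is added to the attraction of the chosen action.*

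Let $r\in Z=X$ be $\gamma$ times the sum of the attractions. The process has the form (1), with

$$u(x,r)=\frac{\gamma x}{(1-\gamma)r+\gamma x},\qquad w(x,r)=\gamma(x-r).$$

It is adaptive. Since $u_r$ is increasing and concave, it is first order monotone and monotonically risk averse at every state. Its slow versions, as defined in Section 2, hold $\gamma$ fixed.

Put $z=(1-\gamma)r/\gamma$. The four functions in Proposition 4 span the same space as $1$, $x$, $(x+z)^{-1}$ and $(x+z)^{-2}$, which are linearly independent. Symmetry therefore fails at every lottery. By Proposition 2, any sure payoff in the interior of $X$ leads to any other.

**Example 3** *[Gains and losses relative to average payoffs] Let $Z=X$ and $w(x,r)=\gamma(x-r)$, with $\gamma\in(0,1)$, so that the aspiration level moves as in Börgers and Sarin (2000). Let $u(x,r)=\mu(x-r)$, where $\mu$ is smooth and strictly increasing, with values in $[0,1]$.*

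By Proposition 4, acyclicity is equivalent to the linear dependence of $1$, $z$, $\mu(z)$ and $\mu'(z)$ on $X-r$ for each interior $r$. Solving the resulting linear differential equation gives

$$\mu(z)=b_0+b_1z+b_2z^2\qquad\text{or}\qquad\mu(z)=b_0+b_1z+b_2e^{b_3z}.$$

These functions are analytic and the intervals $X-r$ overlap, so one formula holds throughout. Conversely, both forms satisfy the test. In neither form does $\mu''$ change sign. Hence every smooth S-shaped value function, applied to deviations from average past payoffs, makes the agent a money pump.

**Example 4** *[Processes that generate the three theories] The following constructions reverse Proposition 4(b).*

Let $\psi(x,r)$ be smooth on $X\times X$ and strictly increasing in $x$, with $\partial\psi<0$ and $\psi(r,r)=0$. Take $Z=X$ and $w=\gamma\psi$ with $\gamma>0$ small. Let $u$ be a positive affine transformation of $\psi$ with values in $[0,1]$. The process is adaptive, and (4) shows that $dR$ is a positive multiple of $\omega$. By Lemma 6, it is acyclic and ranks full support lotteries by the Chew–Dekel certainty equivalent $R(M)$. In particular, any $\mu$ in Example 3 with $\mu'>0$ becomes consistent when the aspiration level is instead driven by $\psi(x,r)=\mu(x-r)-\mu(0)$.

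Next, for any $k$, let $U$ satisfy (A1) and (A2) and have a negative definite Hessian in $r$. Suppose that $r+\gamma\,\partial U(x,r)\in Z$ for some $\gamma>0$ and all $(x,r)$. Take $w=\gamma\,\partial U$, and let $u$ be a positive affine transformation of $U$ with values in $[0,1]$. The memory follows the gradient of a strongly concave function, so (A3) holds. By the envelope formula and Lemma 6, the process is acyclic and ranks full support lotteries by $\max_{r\in Z}\langle U_r,M\rangle$. Reversing the signs of the Hessian and of $\gamma$ gives $\min_{r\in Z}\langle U_r,M\rangle$.

## 6 Discussion

Models with adaptive reference points usually specify the value function and the reference point rule separately. Examples 3 and 4 show that, in our class, the same value function can yield a money pump under one rule and a utility maximizer under another. Proposition 3 identifies the consistent pairs. Its condition concerns only the response to a single payoff, so it can be checked in an estimated learning model without observing any cycle of choices.

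Three restrictions matter for the interpretation. First, memory is slowed together with behavior. If memory moved quickly, the relevant reinforcement would be an average over its stationary distribution, and that distribution need not be determined by finitely many linear equations. Second, Definition 3 concerns horizons of order $1/\theta$. It does not rank two lotteries between which the mean dynamic settles on a mixture, although chance may eliminate one of them much later. Third, smoothness in the memory excludes value functions with a kink at the reference point. We have not characterized consistency without these restrictions.

Finally, Proposition 3 delivers first order conditions. Proposition 4 turns those in case (I) into global maximization or minimization when there is one aspiration level and the process is regular and responsive. With several memory variables, the critical point may be a saddle.

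## 7 Appendix

**Proof of Lemma 2**

Write $\Lambda(r)=\langle u_r,F-G\rangle$, so that $|\Lambda|\le1$. The mean dynamic is $\dot p=p(1-p)\Lambda(r)$ and $\dot r=\langle w_r,M_p\rangle$.

(a) If $F$ displaces $G$, then (3) implies that $p(\tau)\to1$ from every initial state with $p>0$. The continuous function $f(p)=\Lambda(R(M_p))$ has no zero in $(0,1)$, since a zero would give an interior rest point. Suppose that $f<0$ on $(0,1)$. If $f(0)<0$, the rest point $(0,R(G))$ is linearly stable, a contradiction. It remains to consider $f(0)=0$.

Along any solution,

$$\ddot p=(1-2p)\Lambda(r)\,\dot p+p(1-p)\,\partial\Lambda(r)\cdot\dot r,\qquad \ddot r=\langle w_r,F-G\rangle\dot p+\langle\partial w_r,M_p\rangle\dot r .$$

By (A3), there is an inner product on $\mathbb R^k$ in which the quadratic form of $J(G)$ is negative definite. In its norm there are constants $c,C>0$ such that, for any $\varepsilon>0$, on a small enough neighborhood of $(0,R(G))$,

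$$|\ddot p|\le\varepsilon(|\dot p|+|\dot r|),\qquad \frac{d}{d\tau}|\dot r|\le C|\dot p|-c|\dot r|\quad\text{when }\dot r\neq0 .$$

Let $L=2C/c$, and choose $\varepsilon$ with $\varepsilon L(1+L)<C$. Whenever $|\dot r|=L|\dot p|\ne0$ in this neighborhood, the derivative of $|\dot r|-L|\dot p|$ is at most $(-C+\varepsilon L(1+L))|\dot p|<0$.

Start at $(p_0,R(M_{p_0}))$ with $p_0>0$ small. Initially $\dot r=0$ and $\dot p<0$. The velocity of a nonconstant solution never vanishes. Hence $|\dot r|\le L|\dot p|$ and $\dot p<0$ for as long as the solution remains in the neighborhood. During that time $|r(\tau)-r(0)|\le Lp_0$. For small $p_0$ the solution therefore never leaves the neighborhood, which contradicts $p(\tau)\to1$.

(b) We first treat the mean dynamic. There is $\eta>0$, depending only on $M$ and $c$, such that $\Lambda$ is positive on the closed ball in $Z$ of radius $2\eta$ around $R(M)$ whenever $\omega_M(F-G)\ge c\|F-G\|>0$. By (A3) and compactness, there is $T_0>0$ such that all solutions of $\dot r=\langle w_r,M\rangle$ are within $\eta$ of $R(M)$ from time $T_0$ on.

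Let $F$ and $G$ be within $\delta$ of $M$. For small $\delta$, Gronwall's inequality shows that the memory in (2) stays within $\eta$ of the corresponding solution of that equation during $[0,2T_0]$. It is thus in the ball during $[T_0,2T_0]$. Since the initial state is arbitrary, it is in the ball at all times after $T_0$. Consequently $p(\tau)\to1$ whenever $p(0)>0$.

We now fix such $F$ and $G$ and turn to the stochastic process. Let $\Lambda_*=\min\{\Lambda,\Lambda/2\}$, so that $\Lambda_*\le p\Lambda$ for $p\in[1/2,1]$. Choose $T_1$ such that $\int_0^{T_1}\Lambda_*(r(\tau))\,d\tau\ge2$ along every solution, and put $T_2=T_1+1$. Divide time into blocks of $\lceil T_1/\theta\rceil$ periods. Call a block *bad* if the sum of $\theta\Lambda_*(r_t)$ over it is below $1$. Over any block, or part of a block, this sum is at least $-T_2$.

By (3), the conditional probability that a block is bad, given the past, is at most some $\beta_\theta$ that tends to zero with $\theta$. Let $\nu=1/(2(T_2+1))$. The probability that, for some $n$, more than $\nu n$ of the first $n$ blocks are bad is at most $\sum_{n\ge1}2^n\beta_\theta^{\nu n}$, which also tends to zero. Outside this event,

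$$\theta\sum_{i<t}\Lambda_*(r_i)\ge n(t)/2-T_2\quad\text{for all }t,\tag{11}$$

where $n(t)$ is the number of blocks completed before $t$.

Let $q_t=1-p_t$. Since $E[q_{t+1}\mid s_t]=q_t(1-\theta p_t\Lambda(r_t))$, the process

$$Y_t=q_t\Big/\prod_{i<t}\big(1-\theta p_i\Lambda(r_i)\big)$$

is a nonnegative martingale. Given $\varepsilon>0$, choose $\zeta>0$ with $\zeta e^{T_2}<\min\{\varepsilon,1/2\}$. The maximal inequality gives $\Pr\{\sup_tY_t>\zeta\}\le q_0/\zeta$. If $\sup_tY_t\le\zeta$ and (11) holds, induction on $t$ gives $p_t\ge1/2$ and

$$q_t\le Y_t\exp\Big(-\theta\sum_{i<t}p_i\Lambda(r_i)\Big)\le\zeta e^{T_2-n(t)/2}.$$

Hence, for small $\theta$, and uniformly over initial states with $q_0\le\zeta\varepsilon/3$, the probability that $q_t$ stays below $\varepsilon$ and converges to zero is at least $1-2\varepsilon/3$.

Finally, take any initial state with $p_0>0$, and choose $T$ with $1-p(T)<\zeta\varepsilon/6$. By (3), for small $\theta$ we have $q_{\lfloor T/\theta\rfloor}\le\zeta\varepsilon/3$ with probability above $1-\varepsilon/3$. The Markov property completes the proof. ■

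**Proof of Proposition 2**

For $M\in\mathcal P^\circ$, let $\mathcal D_M$ consist of the elements of $\mathcal D$ that have a continuous density with respect to $M$. Small moves in these directions, of either sign, stay in $\mathcal P^\circ$. A continuous function that annihilates $\mathcal D_M$ is constant. Hence the integrals of finitely many continuous functions against any $D\in\mathcal D$ can be matched by an element of $\mathcal D_M$. The functionals that make up $\omega_M$ and $Q_M$ are such integrals. So is $dV_M$, because linearizing (5) gives a linear differential equation whose forcing term is the integral against $D$ of a function continuous in $(\tau,x)$.

Fix $y\in(0,1)$. The level set $\{M\in\mathcal P^\circ:V(M)=y\}$ is nonempty, since $\mathcal P^\circ$ is convex and dense in $\mathcal P$. Suppose that $dV$ is a multiple of $\omega$ at every point of this set. The multiple is positive by Lemma 4. Take a point $M$ of the set, linearly independent $D,D'\in K_M\cap\mathcal D_M$, and $D''\in\mathcal D_M$ with $\omega_M(D'')=1$. In the space $M+\operatorname{span}(D,D',D'')$, the level set is, near $M$, a smooth surface on which $\omega$ restricts to zero. Thus $d\omega_M$ vanishes on its tangent plane, and $d\omega_M(D,D')=0$. By the matching property, symmetry holds at $M$, contrary to the hypothesis.

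There are therefore $M\in\mathcal P^\circ$ with $V(M)=y$ and $D\in\mathcal D_M$ with $\omega_M(D)>0>dV_M(D)$. A short segment through $M$ in the direction $D$ is improving, and along it $V$ falls from above $y$ to below $y$. By Lemma 3, $B_{y'}$ leads to $B_{y''}$ for all $y'$ and $y''$ in a neighborhood of $y$. Since $(0,1)$ is connected, the same holds for all $y',y''\in(0,1)$.

If $G\ne\delta_{\max}$ and $F\ne\delta_{\min}$, then (5) gives $V(G)<1$ and $V(F)>0$. Choose $y'\in(V(G),1)$ and $y''\in(0,V(F))$. By Lemma 3, $G$ leads through $B_{y'}$ and $B_{y''}$ to $F$. ■

**Proof of Lemma 5**

If $j=0$, then $R$ is constant on $O$ by (4) and there is nothing to prove. Let $j\ge1$.

(a) Let $M_0\in O$ and $r_0=R(M_0)$. Choose $j$ components $\tilde w$ of $w$ that are linearly independent at $r_0$. They remain independent nearby, so they span $\operatorname{span}(w_r)$ for $r\in R(O)$ near $r_0$. For small $z\in\mathbb R^j$, the measure $M_z=(1+z\cdot\tilde w_{r_0})M_0$ belongs to $O$.

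The equation $\langle\tilde w_r,M_z\rangle=0$ is linear in $z$. At $r=r_0$ its matrix is the covariance matrix of $\tilde w_{r_0}$ under $M_0$, which is nonsingular because $M_0$ has full support. For $r$ near $r_0$ in $\mathbb R^k$, the equation therefore has a unique solution $z(r)$, which is smooth and satisfies $z(r_0)=0$. Clearly $z(R(M_z))=z$. Conversely, if $r\in R(O)$ is near $r_0$, then $\langle w_r,M_{z(r)}\rangle=0$, so $R(M_{z(r)})=r$. Thus $z\mapsto R(M_z)$ is a smooth parametrization of $R(O)$ near $r_0$, and $r\mapsto M_{z(r)}$ is a right inverse of $R$.

(b) Differentiating $\langle\tilde w_{R(M)},M\rangle=0$ in local coordinates gives $J(M)\,dR_M(D)=-\langle\tilde w_r,D\rangle$. The right side ranges over $\mathbb R^j$, because $1$ and the components of $\tilde w_r$ are linearly independent. Hence $J(M)$ is nonsingular.

(c) Pull a closed one-form on $R(O)$ back to $O$ by $R$. By Stokes' theorem, its integral around every triangle in $O$ is zero. Since $O$ is convex, integration along segments from a fixed lottery defines a primitive. This primitive is constant on each level set of $R$ in $O$, because these sets are convex and the pullback vanishes along them. It is therefore a function of $R(M)$. Composing with the right inverses in (a) shows that this function is smooth and is a primitive of the original form. ■
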